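# Curved anchors remove chattering from the infimal prox convolution of switched-mode optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed-horizon Optimal Control Problem (OCP) with $K$ autonomous $C^3$ modes, bounded trajectories and a free terminal state. We ask at which points ("anchors") the infimal prox convolution of the cost is attained by a schedule with finitely many switches. We prove that it is attained if, on each of $N$ time cells, the second derivatives of the anchor's components are separated by more than a constant of the problem. Every local minimizer of the associated convexified problem is then a schedule. For a $C^2$ cost it has at most $(2^K-1)N$ arcs, in any state dimension and with no condition on Lie brackets. An explicit anchor of amplitude $O(N^{-2})$ yields proximal schedules within $O(N^{-2})$ of the relaxed optimal value, and both orders are sharp. The Chattering Lemma is not used. Terminal constraints that satisfy an error bound are also covered. For a $C^2$ cost, an open dense set of anchors in the little Hölder space of order $s$ has a unique proximal schedule when $1\le s<2$. In general this fails for $s<1$ and in $C^2$.

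**Keywords:** Switched-mode control systems; Infimal convolution; Exact relaxation; Singular arcs

## 1. Introduction

Switched-mode OCPs are usually solved in two stages. One first optimizes over convex combinations of the modes, and then rounds the result to a switching schedule [2–4]. The second stage rests on the Chattering Lemma, whose standard quantitative form gives an error $O(1/N)$ on $N$ time cells [4]. Azhmyakov and Juarez [1] proposed the infimal prox convolution as a way to avoid this lemma and to lower the relaxation gap.

Their proposal suggests a question. Apply the convolution to the original cost, defined on schedules only. *At which anchors is its infimum attained, and how many switches does the minimizer have?* Attainment is not automatic, since minimizing sequences may switch faster and faster.

The aim of this paper is to show that the answer is governed by the curvature of the anchor in time. All schedules have the same $L^2$ norm, so the proximal term acts on them as a linear functional. We prove that a sufficiently curved linear term makes the full relaxation exact and bounds the number of switches (Theorem 1). The term can be uniformly small, and it depends on the system only through one constant.

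Let us compare this with earlier work. Domínguez Corella and Wachsmuth [5] showed, building on Stegall's variational principle [6], that generic linear perturbations of affine problems have bang-bang minimizers. Those minimizers are measurable controls, with no bound on the number of switches. Known bounds on that number rely on bracket conditions or on low dimension [7–9], and for smooth perturbations of the data infinite switching can be stable [10]. Total variation penalties [11] and discreteness-promoting penalties [12] also regularize switching, but they are not linear terms. To our knowledge, no linear term was known that forces a bounded number of switches for arbitrary smooth modes.

For two modes the mechanism is classical: the switching function has a second derivative of fixed sign, as in [7]. For three or more modes this argument breaks down, because the switching functions are only Lipschitz. We use instead a second variation that shifts whole blocks of the control in time. It is related to the variations of Agrachev and Gamkrelidze [8], and we estimate it with Goh's transformation [13]. Adding a small oscillating signal is the old idea of dither [14]. The rate $N^{-2}$ alone is what symmetric splitting would suggest; the new point is that exact minimizers achieve it without rounding.

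The paper is organized as follows. Section 2 states the problem, and Section 3 proves exactness. Section 4 studies the infimal prox convolution. Section 5 shows sharpness on a singular OCP. Section 6 treats the Armijo gradient projection method, and Section 7 concludes.

## 2. Problem formulation and basic model

Consider the system

$$\dot x(t)=\sum_{k=1}^K v_k(t)f_k(x(t))\quad\text{a.e. on }[0,t_f],\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$

Let $\mathscr U$ be the set of measurable controls with $v_k\ge0$ and $\sum_kv_k=1$. A *schedule* is a control that takes values among the unit vectors $e_1,\dots,e_K$ and is constant on finitely many maximal intervals, called *arcs*. The set of schedules is $\mathscr Q$. Controls that agree a.e. are identified. The cost is

$$J(v)=g(x^v(t_f))+\gamma\big(h(x^v(t_f))\big). \tag{2}$$

Throughout we assume the following.

- The fields $f_k$ are $C^3$. All solutions $x^v$, $v\in\mathscr U$, exist on $[0,t_f]$ and stay in one compact set.
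- The maps $g:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^d$ are $C^2$, and $\gamma$ is Lipschitz with constant $\ell$.

In the *smooth case* the second term of (2) is absent, and we put $d=\ell=0$. Running costs are included by adding a state. After a cutoff we may assume that $f_k$, $g$ and $h$ have compact support.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2([0,t_f];\mathbb R^K)$. Recall that $\mathscr U$ is weakly compact. The map $v\mapsto x^v$ is Lipschitz from $L^1$ to $C$, and it turns weak convergence into uniform convergence. Hence

$$\Phi_\zeta(v):=J(v)+\langle\zeta,v\rangle$$

attains its minimum on $\mathscr U$ for every $\zeta\in L^2$. Put $J_*:=\min_{\mathscr U}J$.

For $\lambda>0$ and an anchor $z\in L^2$, the infimal prox convolution is

$$E_\lambda(z):=\inf_{q\in\mathscr Q}\Big\{J(q)+\frac1{2\lambda}\|q-z\|^2\Big\}.$$

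Its minimizers are the *proximal schedules*. They form a possibly empty set $P_\lambda(z)$. Since $\|q\|^2=t_f$ on $\mathscr Q$,

$$J(q)+\frac1{2\lambda}\|q-z\|^2=\Phi_\zeta(q)+\frac{t_f+\|z\|^2}{2\lambda},\qquad \zeta=-z/\lambda. \tag{3}$$

**Definition 1.** A bounded measurable function $\zeta$ is *$M$-curved with $N$ cells* if $[0,t_f]$ splits into $N$ intervals with the following property. In the interior of each, after a renumbering of the modes that may depend on the interval, the functions

$$\zeta_{k+1}(t)-\zeta_k(t)-\tfrac M2t^2,\qquad k=1,\dots,K-1,$$

are convex. No continuity between cells is required.

The basic example uses $N$ equal cells. If $c(t)$ is the midpoint of the cell containing $t$, put

$$\zeta^N_k(t):=\tfrac12\,kM\,(t-c(t))^2. \tag{4}$$

This function is $M$-curved and has amplitude $O(N^{-2})$.

## 3. Exactness of the full relaxation

Fix $v\in\mathscr U$ and a mode $j$. Let $\theta$ be a Lipschitz function with $\theta(0)=\theta(t_f)=0$ and $\dot\theta=\eta v_j$ for some bounded $\eta$. For small $|\varepsilon|$, the map $\tau_\varepsilon(t):=t+\varepsilon\theta(t)$ is an increasing bi-Lipschitz bijection of $[0,t_f]$. Define the *retiming* $v^\varepsilon\in\mathscr U$ by

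$$v^\varepsilon(\tau_\varepsilon(t)):=\frac{v(t)+\varepsilon\dot\theta(t)e_j}{1+\varepsilon\dot\theta(t)}. \tag{5}$$

It moves time spent in mode $j$ from one place to another and shifts the other modes accordingly.

We have $v^\varepsilon\to v$ in $L^2$, as one sees by approximating $v$ with continuous functions. If $v$ is a schedule, then $v^\varepsilon$ is a schedule with the same mode sequence and with switching times $\tau_\varepsilon(t_i)$. Put

$$\omega(\theta):=\int_0^{t_f}\theta^2(1-v_j)\,dt.$$

**Lemma 1.** *There is a constant $L$, depending only on $f_k,g,h,t_f$, with the following property. For each $v$ and $j$ there is a linear map $\theta\mapsto\Lambda\theta\in\mathbb R^d$ such that, if $\Lambda\theta=0$, then for small $|\varepsilon|$*

$$J(v^\varepsilon)+J(v^{-\varepsilon})-2J(v)\le M_0\,\omega(\theta)\,\varepsilon^2,\qquad M_0:=L(1+\ell). \tag{6}$$

*Proof.* The curve $\tilde x(t):=x^{v^\varepsilon}(\tau_\varepsilon(t))$ solves

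$$\dot{\tilde x}=\sum_kv_kf_k(\tilde x)+\varepsilon\dot\theta f_j(\tilde x).$$

Let $S_a$ be the flow of $f_j$, and write $\tilde x(t)=S_{\varepsilon\theta(t)}(y(t))$. Then

$$\dot y=\sum_kv_kF_k(y,\varepsilon\theta),\qquad F_k(y,a):=DS_a(y)^{-1}f_k(S_a(y)).$$

Moreover, $y(0)=x_0$ and $y(t_f)=x^{v^\varepsilon}(t_f)$.

The $F_k$ are $C^2$, with bounded first and second derivatives for $|a|\le1$. The field $F_j(y,a)=f_j(y)$ does not depend on $a$. Hence $y_1:=\partial_\varepsilon y$ and $y_2:=\partial^2_\varepsilon y$ vanish at $t=0$ and satisfy

$$|\dot y_1|\le C|y_1|+C|\theta|(1-v_j),$$

$$|\dot y_2|\le C|y_2|+C|y_1|^2+C|\theta|(1-v_j)|y_1|+C\theta^2(1-v_j).$$

By the Cauchy–Schwarz inequality, $\big(\int|\theta|(1-v_j)\,dt\big)^2\le t_f\,\omega(\theta)$. Gronwall's lemma now gives $|y_1|^2+|y_2|\le C'\omega(\theta)$.

The second $\varepsilon$-derivatives of $g(y(t_f))$ and $h(y(t_f))$ are therefore bounded by $L\omega(\theta)$. In particular, the term $g$ contributes at most $L\omega(\theta)\varepsilon^2$ to the left side of (6).

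Let $\Lambda\theta$ be the first derivative of $h(y(t_f))$ at $\varepsilon=0$. It is linear in $\theta$. If it vanishes, then $h(y(t_f))$ moves by at most $L\omega(\theta)\varepsilon^2/2$. The term $\gamma\circ h$ then contributes at most $\ell L\omega(\theta)\varepsilon^2$. ∎

Define words over the modes by $Z_1:=1$ and $Z_k:=Z_{k-1}\,k\,Z_{k-1}$. For instance, $Z_3=1213121$. Put

$$A:=2(d+2)^{K-1}-1.$$

**Theorem 1.** *Let $\zeta$ be $M$-curved with $N$ cells, where $M>M_0$. Suppose that $v$ is either*

*(i) an $L^2$-local minimizer of $\Phi_\zeta$ on $\mathscr U$, or*

*(ii) a schedule that locally minimizes $\Phi_\zeta$ with respect to its switching times.*

*Then $v$ is a schedule with at most $AN$ arcs. In the smooth case $A=2^K-1$, and the mode sequence in each cell is a subsequence of $Z_K$ in the numbering of that cell.*

*Proof.* In both cases $\Phi_\zeta(v^\varepsilon)\ge\Phi_\zeta(v)$ for every retiming and all small $|\varepsilon|$. Fix a cell and its numbering. We prove the following claim by induction on $j$.

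> If $W$ is a subinterval of the cell on which $v_k=0$ a.e. for all $k>j$, then $v|_W$ is a schedule with at most $A_j:=2(d+2)^{j-1}-1$ arcs.

The case $j=1$ is trivial. Let $j\ge2$.

*Step 1: if $\theta$ vanishes outside $W$ and $\Lambda\theta=0$, then $\omega(\theta)=0$.* By (5), $v^\varepsilon_k(\tau_\varepsilon)\,\dot\tau_\varepsilon=v_k$ for $k\ne j$. A change of variables gives

$$\langle\zeta,v^\varepsilon\rangle=\int_0^{t_f}\zeta_j\,dt-\sum_{k\ne j}\int_0^{t_f}v_k(t)\,(\zeta_j-\zeta_k)\big(t+\varepsilon\theta(t)\big)\,dt.$$

The map $\tau_\varepsilon$ preserves the interior of $W$ and is the identity outside it. On $W$ only indices $k<j$ contribute, and $\sum_{k<j}v_k=1-v_j$. For these indices $\zeta_j-\zeta_k-Mt^2/2$ is convex. Thus

$$\langle\zeta,\,v^\varepsilon+v^{-\varepsilon}-2v\rangle\le-M\,\omega(\theta)\,\varepsilon^2.$$

Adding (6), we obtain

$$0\le\Phi_\zeta(v^\varepsilon)+\Phi_\zeta(v^{-\varepsilon})-2\Phi_\zeta(v)\le(M_0-M)\,\omega(\theta)\,\varepsilon^2.$$

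Since $M>M_0$, this forces $\omega(\theta)=0$.

*Step 2: mode $j$ occupies at most $d+1$ intervals of $W$.* Put

$$m(t):=\int_{\inf W}^tv_j\,ds,\qquad \bar m:=\int_Wv_j\,ds.$$

If $\bar m=0$, the induction hypothesis applies directly. Otherwise let $\mu$ be the image under $m$ of the measure $(1-v_j)\,dt$ on $W$, restricted to the open interval $(0,\bar m)$.

Each $\Theta\in C_c^\infty(0,\bar m)$ defines a function $\theta:=\Theta\circ m$ on $W$, which we extend by zero. It is admissible in (5), because $\dot\theta=\Theta'(m)v_j$. It satisfies

$$\omega(\theta)=\int\Theta^2\,d\mu.$$

Suppose that the support of $\mu$ contains $d+1$ points. Take $d+1$ bump functions with disjoint supports around them. Some nontrivial linear combination satisfies the $d$ equations $\Lambda\theta=0$, and it has $\omega(\theta)>0$. This contradicts Step 1.

Hence $\mu$ is carried by $r\le d$ points $c_1<\dots<c_r$. Put $c_0=0$ and $c_{r+1}=\bar m$. The $r+2$ level sets $m^{-1}(c_a)$ are intervals or points, and $v_j=0$ a.e. on them. On the $r+1$ intervals between them, $1-v_j=0$ a.e.

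*Step 3: counting.* Apply the induction hypothesis to the level sets. The number of arcs in $W$ is at most

$$(d+1)+(d+2)A_{j-1}=A_j.$$

For $d=0$ there is at most one arc of mode $j$, with only lower modes on either side. This is the recursion that defines $Z_j$. Taking $j=K$ and summing over the cells completes the proof. ∎

**Remark 1.** In the smooth case, Theorem 1 removes the sequencing problem. To minimize $\Phi_\zeta$ globally on $\mathscr U$, it suffices to optimize the timing of one fixed word of length $(2^K-1)N$, allowing zero durations.

## 4. The infimal prox convolution and its relaxation gap

**Theorem 2.** *Let $\lambda>0$, $z\in L^2$, $\zeta=-z/\lambda$ and $M>M_0$.*

*(a) We have*

$$E_\lambda(z)=\frac{t_f+\|z\|^2}{2\lambda}-\max_{v\in\mathscr U}\big\{\langle z/\lambda,v\rangle-J(v)\big\},\qquad P_\lambda(z)=\mathscr Q\cap\operatorname*{argmin}_{\mathscr U}\Phi_\zeta.$$

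*(b) If $\zeta$ is $M$-curved with $N$ cells, then $P_\lambda(z)=\operatorname{argmin}_{\mathscr U}\Phi_\zeta\ne\emptyset$. Each element has at most $AN$ arcs.*

*(c) For the anchor $z=-\lambda\zeta^N$, every $q\in P_\lambda(z)$ satisfies*

$$0\le J(q)-J_*\le\frac{(K-1)M\,t_f^3}{24\,N^2}. \tag{7}$$

*Proof.* If $\zeta$ is $M$-curved, Theorem 1 shows that all minimizers of $\Phi_\zeta$ on $\mathscr U$ are schedules. With (3), this gives (b). It also gives

$$\inf_{\mathscr Q}\Phi_\zeta=\min_{\mathscr U}\Phi_\zeta. \tag{8}$$

Both sides of (8) are Lipschitz in $\zeta\in L^2$. The $M$-curved functions are dense in $L^2$: add $\zeta^N$, with $N$ large, to a step function. So (8) holds for every $\zeta$, and (a) follows from (3).

For (c), let $v^*$ minimize $J$ on $\mathscr U$. Then

$$J(q)-J_*\le\langle\zeta^N,v^*-q\rangle\le\frac{(K-1)M}{2}\int_0^{t_f}(t-c(t))^2\,dt.$$

The last integral equals $t_f^3/(12N^2)$. ∎

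Part (a) says that, up to an explicit quadratic term, the convolution is minus the Legendre transform of the relaxed cost. The identity (8) is usually deduced from the Chattering Lemma. Here it follows from Theorem 1.

The nonsmooth term in (2) lets us treat terminal constraints by Clarke's exact penalization [15]. Let $D\subset\mathbb R^d$ be closed, and assume that

$$\mathscr F:=\{v\in\mathscr U:\ h(x^v(t_f))\in D\}$$

is nonempty.

**Corollary 1.** *Let $J(v)=g(x^v(t_f))$. Suppose that, for some $\kappa$ and all $v\in\mathscr U$ in an $L^1$-neighbourhood of $\mathscr F$,*

$$\operatorname{dist}_{L^1}(v,\mathscr F)\le\kappa\operatorname{dist}\big(h(x^v(t_f)),D\big).$$

*Then there are $M$ and $N_0$ such that, for $N\ge N_0$, every minimizer of $\Phi_{\zeta^N}$ on $\mathscr F$ is a schedule with at most $AN$ arcs. Such minimizers exist, and they satisfy (7) with $J_*$ replaced by $\min_{\mathscr F}J$.*

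*Proof.* Minimizers exist because $\mathscr F$ is weakly compact. Let $L_0$ be a Lipschitz constant of $J$ for the norm $\int\sum_k|v_k|\,dt$. Put

$$\ell:=\kappa(L_0+1),\qquad\gamma:=\ell\operatorname{dist}(\cdot,D).$$

Fix $M>L(1+\ell)$, and choose $N_0$ so that $|\zeta^N_k|\le1$ for $N\ge N_0$.

Then $\Phi_{\zeta^N}$ is $(L_0+1)$-Lipschitz. By the error bound, each of its minimizers on $\mathscr F$ is a local minimizer on $\mathscr U$ of $\Phi_{\zeta^N}(v)+\gamma(h(x^v(t_f)))$. Theorem 1 applies to this functional. The estimate (7) follows as before. ∎

We now turn to generic anchors in the smooth case. Let $p$ be the adjoint row vector, defined by

$$\dot p=-p\sum_kv_kDf_k(x),\qquad p(t_f)=Dg(x(t_f)).$$

With $[f_j,f_k]:=Df_k\,f_j-Df_j\,f_k$, put

$$\varphi_k:=p\,f_k(x),\qquad\sigma_k:=\varphi_k+\zeta_k,\qquad H_{jk}:=p\,[f_j,f_k](x).$$

The gradient of $\Phi_\zeta$ at $v$ is $\sigma$. A minimizer therefore uses, at almost every time, only modes with the least $\sigma_k$. We call this the *minimum condition*.

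The functions $\varphi_k$ and $H_{jk}$ are Lipschitz, uniformly in $v$. They converge uniformly when the controls converge weakly. Differentiation gives $\dot\varphi_k=\sum_lv_lH_{lk}$, and hence

$$\dot\varphi_i-\dot\varphi_j=H_{ji}+\sum_lv_l\,p\,[f_l-f_j,\,f_i-f_j](x). \tag{9}$$

The sum vanishes wherever only modes $i$ and $j$ are used.

Let $X^s$ be the closure of $C^\infty([0,t_f];\mathbb R^K)$ in the Hölder norm of order $s$. In particular, $X^0=C$ and $X^1=C^1$.

**Theorem 3.** *Consider the smooth case and fix $\lambda>0$.*

*(a) Let $1\le s<2$. There is an open dense set of anchors $z\in X^s$ for which $\Phi_{-z/\lambda}$ has exactly one minimizer on $\mathscr U$, and this minimizer is a schedule. On that set the mode sequence is locally constant, and the switching times are $C^1$ functions of $z$.*

*(b) Let $0\le s<1$. For a residual set of anchors $z\in X^s$, the set $P_\lambda(z)$ contains no schedule with a switch.*

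*Proof.* We work with $\zeta=-z/\lambda$.

(a) Call $\zeta\in C^1$ *regular* if $\Phi_\zeta$ has a unique minimizer $q$ on $\mathscr U$, this minimizer is a schedule, and the following hold.

1. Away from the switching times, the active mode has strictly the least $\sigma_k$.
2. At a switch from $i$ to $j$, exactly $\sigma_i$ and $\sigma_j$ are least, and $H_{ji}+\dot\zeta_i-\dot\zeta_j>0$.
3. The Hessian of $\Phi_\zeta$ with respect to the switching times of $q$ is positive definite.

*Density.* Let $\zeta^0$ be smooth. On the equal cells $[s_a,s_{a+1}]$ put

$$\pi_N(t):=\tfrac12(-1)^a(t-s_a)(t-s_{a+1}).$$

This function is $C^{1,1}$, and its Hölder norm of order $s$ is $O(N^{s-2})$. Fix $M'>M_0+2\max_{k,t}|\ddot\zeta^0_k|$ and put $\zeta_k:=\zeta^0_k+kM'\pi_N$.

Then $\zeta\in X^s$ is $M$-curved for some $M>M_0$, with the numbering reversed on alternate cells. It tends to $\zeta^0$ in $X^s$ as $N\to\infty$. By Theorem 1, $\Phi_\zeta$ has a minimizer $q\in\mathscr Q$. The minimum condition, (9) and the minimality of $q$ give the non-strict versions of conditions 1–3.

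Choose polynomials $\chi_k$ whose zeros are simple and are exactly the switching times at which mode $k$ begins or ends. Choose their signs so that $\chi_k$ is negative where mode $k$ is active and positive elsewhere.

Then $\langle\chi,v-q\rangle>0$ for every $v\in\mathscr U\setminus\{q\}$. So $q$ is the unique minimizer for $\zeta+\varepsilon\chi$ whenever $\varepsilon>0$. At a switch from $i$ to $j$ we have

$$\chi_i=\chi_j=0<\chi_k\quad(k\ne i,j),\qquad\dot\chi_i-\dot\chi_j>0.$$

The positive numbers $\varepsilon(\dot\chi_i-\dot\chi_j)$ are added to the diagonal of the Hessian. All three conditions become strict, so $\zeta+\varepsilon\chi$ is regular.

*Openness.* Let $\zeta$ be regular with minimizer $q$. Let $\zeta^\nu\to\zeta$ in $C^1$, and let $v^\nu$ minimize $\Phi_{\zeta^\nu}$. By uniqueness, $v^\nu\rightharpoonup q$. Thus $\sigma^\nu\to\sigma$ and $H^\nu\to H$ uniformly.

Fix small disjoint neighbourhoods of the switching times of $q$. For large $\nu$, condition 1 gives $v^\nu=q$ outside them. In the neighbourhood of a switch from $i$ to $j$, condition 2 allows only these two modes. By (9), the function $\sigma^\nu_i-\sigma^\nu_j$ then has a positive derivative there, so $v^\nu$ switches exactly once.

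Hence $v^\nu$ has the mode sequence of $q$, and its switching times tend to those of $q$. The Hessian in condition 3 depends continuously on the switching times and on $\zeta\in C^1$. So the timing problems are strictly convex on a fixed neighbourhood, and $v^\nu$ is unique. Conditions 1–3 persist, and the implicit function theorem gives the $C^1$ dependence.

(b) For $i\ne j$ and $m\in\mathbb N$, let $B_{ijm}$ be the set of $\zeta\in X^s$ for which $b:=\zeta_i-\zeta_j$ has the following property. There is $t_*\in[1/m,\,t_f-1/m]$ such that

$$(b(t)-b(t_*))\operatorname{sign}(t-t_*)\ge-m|t-t_*|\qquad\text{for }|t-t_*|\le1/m. \tag{10}$$

Each $B_{ijm}$ is closed.

Suppose that a proximal schedule switches from $i$ to $j$ at $t_*$. By Theorem 2(a) it satisfies the minimum condition. So $\sigma_i-\sigma_j$ is nonpositive just before $t_*$ and nonnegative just after. Since $\varphi$ is Lipschitz, $\zeta$ belongs to some $B_{ijm}$.

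It remains to show that $B_{ijm}$ has empty interior. Take a smooth $\zeta$ and a number $\alpha\in(s,1)$, and add $\nu^{-\alpha}\sin(\nu t)$ to $\zeta_i$. This perturbation tends to zero in $X^s$ as $\nu\to\infty$.

For any admissible $t_*$ and large $\nu$, there are points $t^-\le t_*\le t^+$ within $2\pi/\nu$ of $t_*$ with $\sin(\nu t^\mp)=\pm1$. The perturbed function then satisfies

$$b(t^+)-b(t^-)=-2\nu^{-\alpha}+O(1/\nu),$$

uniformly in $t_*$. On the other hand, (10) requires $b(t^+)-b(t^-)\ge-4\pi m/\nu$. These are incompatible for large $\nu$. ∎

## 5. A singular OCP

Take $K=n=2$, $t_f=1$, $x_0=0$ and

$$f_1(x)=(1,\ x_1^2/2),\qquad f_2(x)=(-1,\ x_1^2/2),\qquad g(x)=x_2. \tag{11}$$

Put $u:=v_1-v_2$ and $\delta:=(\zeta_1-\zeta_2)/2$. Then

$$J=\frac12\int_0^1x_1^2\,dt,\qquad\Phi_\zeta=J+\int_0^1\delta u\,dt+\text{const}.$$

The relaxed optimum of $J$ is the singular control $u=0$, and $J_*=0$.

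**Theorem 4.** *For problem (11) the following hold.*

*(a) Every schedule $q$ with $I$ arcs has $J(q)\ge1/(24I^2)$. If it minimizes $\Phi_\zeta$, then $\|\delta\|_{L^1}\ge1/(24I^2)$.*

*(b) Let $\delta\in W^{2,1}$ satisfy*

$$\|\ddot\delta\|_{L^1}+2\big(24\|\delta\|_{L^1}\big)^{1/3}<1.$$

*Then no minimizer of $\Phi_\zeta$ on $\mathscr U$ has $|u|=1$ a.e. In particular, $P_\lambda(-\lambda\zeta)=\emptyset$.*

*Proof.* On an interval of length $a$ where $u$ is identically $1$ or $-1$, we have $\frac12\int x_1^2\,dt\ge a^3/24$. Comparison with $u=0$ shows that every minimizer has $J\le\|\delta\|_{L^1}$. Together with the convexity of $a^3$, these two facts prove (a).

For (b), suppose that a minimizer has $|u|=1$ a.e. The switching function is

$$\psi(t):=\delta(t)+\int_t^1x_1\,ds.$$

It satisfies $\ddot\psi=\ddot\delta-u$, and $u=-\operatorname{sign}\psi$ wherever $\psi\ne0$. We estimate three parts of $[0,1]$.

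- On the zero set of $\psi$ we have $\ddot\psi=0$ a.e., so $|\ddot\delta|=1$ a.e. there.
- Let $\psi>0$ between two consecutive zeros $a<b$. Then $0\ge\dot\psi(b)-\dot\psi(a)=\int_a^b(\ddot\delta+1)\,dt$, so $b-a\le\int_a^b|\ddot\delta|\,dt$. The case $\psi<0$ is symmetric.
- At most two components of $\{\psi\ne0\}$ remain, namely those containing $0$ or $1$. The control is constant on each, so each has length at most $(24\|\delta\|_{L^1})^{1/3}$.

Adding the lengths contradicts the hypothesis. ∎

Part (a) shows that, with $O(N)$ arcs, neither the gap (7) nor the amplitude of the anchor (4) can be $o(N^{-2})$.

Part (b) gives a ball in $W^{2,1}$, and hence in $C^2$, on which the convolution is never attained. So small curvature does not suffice in Theorem 1, and Theorem 3(a) fails in $C^2$.

It also fails for $s<1$. The constant schedules have $J=1/6$, so they are not minimizers when $\|\delta\|_{L^1}<1/6$. By Theorem 3(b), $P_\lambda(z)$ is then empty for generic small $z\in X^s$.

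## 6. Numerical aspects

Consider the smooth case. A linear term changes neither the Lipschitz constant of the gradient nor the convexity of the cost. The gradient projection method for $\Phi_\zeta$ is

$$v^{l+1}=\Pi_{\mathscr U}(v^l-\alpha_l\sigma^l), \tag{12}$$

where $\sigma^l$ is the gradient at $v^l$. We use the Armijo rule along the projection arc [16]. For fixed $\bar\alpha>0$ and $\beta,\rho\in(0,1)$, the step $\alpha_l$ is the largest of $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ for which

$$\Phi_\zeta(v^{l+1})\le\Phi_\zeta(v^l)+\rho\langle\sigma^l,v^{l+1}-v^l\rangle.$$

Let $M_1$ be a common Lipschitz constant of the functions $H_{jk}$ over all $v\in\mathscr U$.

**Theorem 5.** *In the smooth case, let $\zeta$ be $M$-curved with $N$ cells, where $M>\max(M_0,M_1)$.*

*(a) Every minimizing sequence for $\Phi_\zeta$ on $\mathscr U$ is relatively compact in $L^2$. Its accumulation points lie in $P_\lambda(-\lambda\zeta)$.*

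*(b) If $J$ is convex on $\mathscr U$, the proximal schedule is unique, and the iterates (12) converge to it in norm.*

*(c) Suppose that $[f_l-f_j,\,f_i-f_j]\equiv0$ for all $i,j,l$, which always holds for $K=2$. Then, without convexity, the iterates (12) are relatively compact in $L^2$. Each accumulation point is a stationary schedule with at most $(K^2-K+1)N$ arcs.*

*Proof.* Weak convergence in $\mathscr U$ to a schedule $q$ is norm convergence, because $\|v\|^2\le t_f=\|q\|^2$ on $\mathscr U$. Together with Theorem 2(b) and the weak continuity of $\Phi_\zeta$, this proves (a).

The gradient of $\Phi_\zeta$ is Lipschitz on $\mathscr U$. Hence the Armijo steps are bounded below, and the descent inequality gives $\|v^{l+1}-v^l\|\to0$. The projection inequality yields

$$\langle\sigma^l,\,w-v^{l+1}\rangle\ge-C\|v^{l+1}-v^l\|\qquad\text{for all }w\in\mathscr U.$$

The gradients converge uniformly along weakly convergent subsequences. So every weak accumulation point is stationary, that is, it satisfies the minimum condition.

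In case (b), stationary points are minimizers. The minimizers form a convex set of schedules, and such a set is a single point.

In case (c), formula (9) gives $\dot\varphi_i-\dot\varphi_j=H_{ji}$. Since $M>M_1$, each difference $\sigma_i-\sigma_j$ is strictly convex or strictly concave on each cell. It therefore has at most two zeros there. By the minimum condition, a stationary control is a schedule with at most $K(K-1)$ switches inside each cell. The first observation turns weak into norm convergence. ∎

For $\zeta=\zeta^N$ and a convex relaxed cost, the plain first-order iteration thus converges to a schedule with $O(N)$ switches that satisfies (7). Part (c) covers all two-mode problems that meet the assumptions of Section 2.

## 7. Concluding remarks

The infimal prox convolution on schedules can replace the Chattering Lemma, provided that its anchor is sufficiently curved in time. Minimizers of the linearly perturbed relaxed problem are then schedules. The number of their switches is explicit, and the resulting gap has the optimal order.

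Several limits remain. We do not claim that $2^K-1$ is optimal for $K\ge3$. The gap (7) is proved for global minimizers only. For a nonconvex cost and noncommuting mode differences, (12) may approach a stationary point that is not a local minimizer, and Theorem 1 does not apply to such a point. Pathwise state constraints are not covered.
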